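# The minimax price of combining predictive models when current and future Gaussian designs differ

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how closely one can match the Kullback–Leibler risk of the best of $K$ predictive distributions in a Gaussian linear model with known variance, a full-rank current design, and an arbitrary future design. The price is the minimax excess risk for the worst family of candidates. It is governed by the eigenvalues $\lambda_j$ of the future information relative to the current information. For uniform-prior Bayesian predictions from affine sub-models of dimension $o(\log K)$, the price is asymptotic to a water-filling formula as $K\to\infty$, uniformly over designs and dimensions. For sub-models of any dimension, and for arbitrary predictive distributions, we determine it up to absolute constants. For a fixed spectrum and unbounded dimension, the price for sub-models is $o(\log K)$ exactly when $\lambda_j\to0$. The price for arbitrary candidates is $o(\log K)$ if $\sum\lambda_j^2<\infty$ and equals $\log K$ otherwise.

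*Key words and phrases:* Aggregation, Bayesian prediction, Bootstrap, Covariate shift, Model selection, Secret sharing

## 1. Introduction

Suppose that $x\sim\mathcal N_N(Z\beta,\sigma^2I)$ is observed and that an independent vector $y\sim\mathcal N_M(\tilde Z\beta,\sigma^2I)$ is to be predicted. The variance and both designs are known, $\beta\in\mathbb R^d$ is unknown, and $Z$ has rank $d$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $(Z^\top Z)^{-1}\tilde Z^\top\tilde Z$. If the future design replicates the current one, they all equal $M/N$. In extrapolation they can differ by many orders of magnitude.

Yano and Komaki (2017) extended the approach of Akaike (1973) to differing current and future distributions. Their criterion, MSPIC, is asymptotically unbiased for twice the risk of a sub-model in fixed dimension. They left the high-dimensional theory open, and their experiments show that minimizing the unadjusted criterion can predict very badly under a strong shift. This raises the question behind any such criterion: how close to the best candidate can *any* method come, for a given pair of designs?

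By sufficiency and a linear change of parameter, it is enough to study
$$X\sim\mathcal N_d(\theta,I),\qquad Y\sim\mathcal N_d(\Gamma^{1/2}\theta,I),\qquad \Gamma=\operatorname{diag}(\lambda_j).$$
With $p_\theta$ the density of $Y$, the risk of a predictive density $q$ is $R(\theta,q)=\mathrm E_\theta\log\{p_\theta(Y)/q(Y|X)\}$. For $K\ge2$, the *price* of a class of candidates is
$$\sup_{q_1,\dots,q_K}\ \inf_{\hat q}\ \sup_\theta\ \Big\{R(\theta,\hat q)-\min_kR(\theta,q_k)\Big\}.\tag{1.1}$$
The $q_k$ range over the class, and $\theta$ ranges over the points where the minimum is finite. The density $\hat q$ is unrestricted, so lower bounds apply to every information criterion, cross-validation rule, and averaging scheme. Put
$$L=\log K,\qquad \ell_j=\log(1+\lambda_j),$$
with $\lambda_j=0$ for $j>d$. The equally weighted mixture shows that (1.1) is at most $L$.

Our first results concern the candidates of Yano and Komaki, Bayesian predictions from regular sub-models. For sub-models of dimension $o(L)$, we find the price with its exact leading constant. For sub-models of any dimension, its order is
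$$\Phi_1=\min\Big\{L,\ \sum_{j\le\lceil L\rceil}\ell_j\Big\}.$$

Our second group of results allows arbitrary candidates, such as predictions from singular models or shrinkage priors. The order of the price is then
$$\Phi_2=\min\Big\{L,\ \sum_{j\le\lceil L^2\rceil}\ell_j+L\Big(\sum_{j>\lceil L^2\rceil}\ell_j^2\Big)^{1/2}\Big\}.$$
An explicit bootstrap method attains it. The lower bound hides the index of the best candidate across the scales of the spectrum by secret sharing.

The closest earlier results concern aggregation without a shift. Yang (2000) combined arbitrary density estimators, with guarantees in terms of their risks at smaller sample sizes. Under quadratic loss, oracle inequalities without sample splitting are known for projections (Leung and Barron (2006)), affine estimators (Dai et al. (2014), Bellec (2018), Peng (2026)), and Lipschitz estimators (Bellec and Zhang (2021)). Under covariate shift, Sarkar, Mukherjee, and Yano (2026) studied empirical Bayes predictive densities in linear mixed models. To our knowledge, the dependence of (1.1) on a general pair of designs has not been determined before.

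Section 2 treats regular sub-models. Section 3 constructs the bootstrap weights, and Section 4 treats arbitrary candidates. The longer proofs are collected in the Appendix.

## 2. Regular sub-models when the two designs differ

Let $\mathcal M\subset\mathbb R^d$ be an affine subspace, possibly a point, and let $q_{\mathcal M}$ be the Bayesian predictive density for the uniform prior on it. Let $P$ be the orthogonal projection onto the direction space of $\mathcal M$, and let $\hat\theta$ be the point of $\mathcal M$ nearest to $X$. Then $q_{\mathcal M}=\mathcal N(\Gamma^{1/2}\hat\theta,\,I+\Gamma^{1/2}P\Gamma^{1/2})$.

Write $\|v\|_\Gamma^2=v^\top\Gamma v$, and let $b$ be $\theta$ minus its projection onto $\mathcal M$. The Gaussian divergence formula gives
$$R(\theta,q_{\mathcal M})=\tfrac12\log|I+P\Gamma|+\tfrac12\min_{v=Pv}\big\{\|b-v\|_\Gamma^2+\|v\|^2\big\}.\tag{2.1}$$
This is the exact counterpart of Theorem 1 of Yano and Komaki (2017). We denote by $\Delta_r$ the price for such candidates with $\dim\mathcal M\le r$. No sub-model is assumed to contain $\theta$.

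Let $\log_+=\max(\log,0)$. For $\Gamma\ne0$, define $\nu>0$ and $\Psi$ by
$$\frac12\sum_j\log_+\frac{\lambda_j}{\nu}=L,\qquad \Psi=\frac12\sum_j\log_+\frac{1+\lambda_j}{1+\nu}.\tag{2.2}$$
For $\Gamma=0$, put $\Psi=0$.

**Theorem 1.** *There are numbers $\omega_K\to0$, depending only on $K$, such that for all $d,\Gamma,K,r$ and $\varepsilon\in(0,1)$,*
$$(1-\omega_K)\Psi\le\Delta_r\le\frac{1}{1-\varepsilon}\Big(1+\frac{r\log(1/\varepsilon)}{2L}\Big)\Psi.$$
*In particular, if $K\to\infty$ and $r=o(\log K)$, then $\Delta_r=(1+o(1))\Psi$ uniformly in $d$ and $\Gamma$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d$, $\Gamma$, and $K\ge2$,*
$$c\,\Phi_1\le\Delta_0\le\Delta_d\le26\,\Phi_1.$$

**Remark 1.** Directions with $\lambda_j\le\nu$ contribute nothing to $\Psi$. The curve (2.2) has the form of the Gaussian information bottleneck curve of Chechik et al. (2005). If $\Gamma=(M/N)I$ and $d/L\to\infty$, then $\Psi\sim LM/(N+M)$. The same factor occurs in the sparse prediction problem of Mukherjee and Johnstone (2015).

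## 3. Bootstrap weights for arbitrary predictive distributions

In this section only, the model is arbitrary. Let $X$ and $Y$ be independent with joint law $\mathsf P_\theta$, and let $Y$ have a density with respect to a fixed measure.

Take a Markov kernel $\mathcal T$, free of $\theta$, that turns current data into an artificial pair of current and future data. Let $\mathsf P^*_\theta$ be the law of this pair when $\mathcal T$ is applied to $X$. Using the absolutely continuous part of $\mathsf P_\theta$, define
$$e_\theta=(1-\mathrm d\mathsf P_\theta/\mathrm d\mathsf P_\theta^*)_+,\qquad \delta_\theta=\int e_\theta\,\mathrm d\mathsf P_\theta^*,\qquad \chi_\theta^2=\int e_\theta^2\,\mathrm d\mathsf P_\theta^*.$$
Thus $\delta_\theta$ is the total variation distance between the two laws, and $\delta_\theta\le\chi_\theta$.

Fix a positive probability vector $\pi$, a number $\alpha\in(0,1)$, and an integer $n\ge1$. The weights are computed as follows.

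1. Draw $t$ uniformly from $\{0,\dots,n-1\}$.
2. Put $x_0=x$ and draw $(x_i,y_i)\sim\mathcal T(x_{i-1})$ for $i=1,\dots,t$.
3. Start from $w=\pi$. For $i=t,t-1,\dots,1$, update
$$w_k\leftarrow(1-\alpha)\frac{w_kq_k(y_i|x_i)}{\sum_lw_lq_l(y_i|x_i)}+\alpha\pi_k .$$

If the denominator vanishes, the fraction is read as $w_k$. We predict with $\hat q(y|x)=\sum_k\mathrm E(w_k|x)\,q_k(y|x)$. The update is the fixed-share rule of Herbster and Warmuth (1998), and $\mathcal T$ is a sample amplifier in the sense of Axelrod et al. (2024).

**Theorem 3.** *For all candidates, all $\theta$, and all $k$,*
$$R(\theta,\hat q)\le R(\theta,q_k)+\Big(\delta_\theta+\frac1n\Big)\log\frac1{\pi_k}+\frac{\chi_\theta^2+\alpha^2}{\alpha(1-\alpha)}.$$

*Proof.* Assume $R(\theta,q_k)<\infty$. Let $w^t(x)$ be the random weights for a given $t$, and put $u_t=\mathrm E_\theta\log w_k^t(X)$. Then $\log(\alpha\pi_k)\le u_t\le0$ and $u_0=\log\pi_k$. Let
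$$B=\frac{w^t_k(x)q_k(y|x)}{\sum_lw^t_l(x)q_l(y|x)}\in[0,1].$$
Write $\mathrm E$ and $\mathrm E^*$ for expectation when $(x,y)$ has law $\mathsf P_\theta$ and $\mathsf P^*_\theta$, respectively. The excess risk over $q_k$ of the mixture with weights $w^t$ is $\mathrm E\log B-u_t$. By construction,
$$u_{t+1}=\mathrm E^*\log\{(1-\alpha)B+\alpha\pi_k\}.$$

Put $e=e_\theta$. Concavity of the logarithm, with weights $1-e$ and $e$, gives
$$\log\{(1-\alpha)B+\alpha\pi_k\}\ge(1-e)\log B+e\log\pi_k-\mathrm{kl}(e,\alpha),$$
where $\mathrm{kl}$ is the Bernoulli divergence. Also $\mathrm{kl}(e,\alpha)\le(e^2+\alpha^2)/\{\alpha(1-\alpha)\}$.

Since $\log B\le0$ and $\mathsf P_\theta\ge(1-e)\mathsf P_\theta^*$, we have $\mathrm E\log B\le\mathrm E^*\{(1-e)\log B\}$. The excess risk is therefore at most
$$u_{t+1}-u_t+\delta_\theta\log\frac1{\pi_k}+\frac{\chi_\theta^2+\alpha^2}{\alpha(1-\alpha)}.$$
Average over $t$ and use convexity of the loss in the weights. □

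**Remark 2.** The late members of the bootstrap chain need not resemble real data. Only the error of a single application of $\mathcal T$ enters the bound.

## 4. Arbitrary predictive distributions when the two designs differ

We return to the Gaussian model. Let $\Delta_{\rm all}$ be the price for unrestricted candidates.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $d$, $\Gamma$, and $K\ge2$,*
$$c\,\Phi_2\le\Delta_{\rm all}\le5\,\Phi_2.$$
*The lower bound holds even if all candidates are Bayesian predictive densities for finitely supported priors.*

Now fix an infinite sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$. Let $\Delta^\infty_{\rm reg}$ and $\Delta_{\rm all}^\infty$ be the suprema over $d$ of $\Delta_d$ and $\Delta_{\rm all}$, computed from its first $d$ terms.

**Corollary 1.** *As $K\to\infty$, the following hold.*

*(i) Each of the two prices is bounded if and only if $\sum\lambda_j<\infty$.*

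*(ii) $\Delta^\infty_{\rm reg}=o(\log K)$ if and only if $\lambda_j\to0$.*

*(iii) If $\sum\lambda_j^2<\infty$, then $\Delta^\infty_{\rm all}=o(\log K)$. Otherwise $\Delta^\infty_{\rm all}=\log K$ for every $K\ge2$.*

**Remark 3.** The three conditions say that the relative information operator is trace class, compact, and Hilbert–Schmidt, respectively. When the last one fails, no use of the current data improves on the worst-case guarantee of equal weights.

For example, let $\lambda_j=j^{-\gamma}$ with $0<\gamma<1$. Then $\Delta_{\rm reg}^\infty\asymp L^{1-\gamma}$. In contrast, $\Delta_{\rm all}^\infty\asymp L^{2-2\gamma}$ for $\gamma>1/2$, and $\Delta_{\rm all}^\infty=L$ for $\gamma\le1/2$.

**Remark 4.** In the proof of Theorem 4, a single random code on the first $n$ coordinates responds to $n^{-1/2}\sum_{j\le n}\ell_j$. For $\ell_j=(j\log d)^{-1/2}$, this quantity tends to zero uniformly in $n$ as $d\to\infty$. Yet the price of two candidates stays bounded away from zero. This is why the proof must link codes at many scales.

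## 5. Discussion and Conclusion

We have expressed the price of combining predictive models through the spectrum that relates the two designs. For regular sub-models, only the largest $\lceil\log K\rceil$ eigenvalues affect its order. For arbitrary Bayesian models, the whole spectrum matters.

The results concern the worst family of candidates, and a particular family may be easier. The upper bounds are attained by combining candidates, and we claim no such bound for selection by MSPIC. The procedures behind Theorems 1 and 2 come from a minimax argument, whereas that of Theorem 4 is explicit. Exact constants in Theorems 2 and 4, and the case of unknown variance, are not treated here.

## Appendix

We first reduce the problem to mutual information (Lemmas A1 and A2). We then treat sub-models (Lemmas A3–A5) and arbitrary candidates (Lemmas A6 and A7). The case $\Gamma=0$ is trivial and is excluded.

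An observation of *precision* $\Lambda$ has law $\mathcal N(\Lambda^{1/2}\theta,I)$. Precisions of independent observations add under sufficiency. In particular,
$$W=(I+\Gamma)^{-1}(X+\Gamma^{1/2}Y)\sim\mathcal N(\theta,\operatorname{diag}(e^{-\ell_j}))$$
is sufficient for $(X,Y)$. The Bayes risk of a finitely supported prior is $I(\theta;Y|X)$.

Let $J(\ell)$ be the supremum of
$$I(U;Y|X)=I(U;W)-I(U;X)$$
over finitely supported laws of $(U,\theta)$, independent of the noise, for which $U$ takes at most $K$ values. Let $J_0(\ell)$ be the same supremum with $U=\theta$.

**Lemma A1.** *(a) $\Delta_{\rm all}\ge J$ and $\Delta_0\ge J_0$.*

*(b) $J$ is nondecreasing in each $\ell_j$, and $J(n\ell)\le nJ(\ell)$ for positive integers $n$. Hence $J(t\ell)\ge\frac12\min(t,1)J(\ell)$ for $t>0$. The same holds for $J_0$.*

*(c) Suppose that $(U,\theta,V)$ is independent of the noise, $U$ takes at most $K$ values, and $(U,\theta)$ has finite support given $V$. Then $I(U;Y|X,V)\le J$. Appending zeros to $\ell$ does not change $J$.*

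*Proof.* (a) Let $q_u$ be the Bayesian predictive density for the law of $\theta$ given $U=u$. For every $\hat q$,
$$\mathrm E\{R(\theta,\hat q)-R(\theta,q_U)\}\ge I(\theta;Y|X)-I(\theta;Y|X,U)=I(U;Y|X).$$
If $U=\theta$, these candidates are sub-models of dimension zero.

(b) Monotonicity follows from data processing. Let $W_i\sim\mathcal N(\theta,\operatorname{diag}(e^{-i\ell_j}))$. Rescaling coordinate $j$ by $e^{i\ell_j/2}$ shows that $I(U;W_{i+1})-I(U;W_i)\le J(\ell)$. Sum over $0\le i<n$. For $t<1$, it follows that $J(\ell)\le\lceil1/t\rceil J(t\ell)$. The argument for $J_0$ is identical.

(c) Condition on $V$. A coordinate with $\ell_j=0$ is the same in $X$ and $W$, so it can be included in $V$. □

The next lemma is a version of the duality used by Komaki (2011) and Feder and Polyanskiy (2021). The compactness argument follows Brown, George, and Xu (2008).

**Lemma A2.** *Let the candidates have finite risks. Suppose that $I(\theta;Y|X)-\mathrm E\min_kR(\theta,q_k)\le v$ for every finitely supported prior. Then some $\hat q$ satisfies $R(\theta,\hat q)\le\min_kR(\theta,q_k)+v$ for all $\theta$.*

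*Proof.* Let $\mathcal Q$ consist of the functions $0\le q\le1$ with $\int q(y|x)\,\mathrm dy\le1$ for almost every $x$. It is convex and weak\* compact in $L^\infty$. It contains the Bayesian predictive densities of finitely supported priors, and these have finite risks.

The map $q\mapsto R(\theta,q)$ is convex. By Fatou's lemma it is lower semicontinuous in $L^2(\mathsf P_\theta)$, and hence it is weak\* lower semicontinuous on $\mathcal Q$.

For a finite set of parameters and $\varepsilon>0$, the separating hyperplane theorem, applied to the convex upper set of risk vectors, gives $q\in\mathcal Q$ with excess risk at most $v+\varepsilon$ on that set. The finite intersection property gives one $q$ for all parameters and all $\varepsilon$. Adding mass to make it a density cannot increase its risk. □

Define
$$\psi(\ell,a)=-\tfrac12\log\{1-(1-e^{-\ell})(1-e^{-2a})\},\qquad \ell,a\ge0.$$
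This function is nondecreasing and concave in each argument, and it vanishes on the axes. When needed, we write $\Psi(\ell,L)$ for (2.2).

**Lemma A3.** *We have $\Psi\ge\Phi_1/8$ and*
$$\Psi=\max_{a_j\ge0,\ \sum a_j\le L}\sum_j\psi(\ell_j,a_j)=\min_{0<\eta<1}\Big[\eta L+\sum_j\sup_{a\ge0}\{\psi(\ell_j,a)-\eta a\}\Big].\tag{1}$$

*Proof.* The derivative of $\psi(\ell_j,a)$ in $a$ is $\lambda_je^{-2a}/(1+\lambda_je^{-2a})$. Thus $a_j=\frac12\log_+(\lambda_j/\nu)$ and $\eta=\nu/(1+\nu)$ satisfy the Kuhn–Tucker conditions, which proves (1).

The function $2\psi(u,u/2)=u-\log(2-e^{-u})$ is convex, vanishes at zero, and exceeds $u/4$ at $u=1/2$. It therefore exceeds $u/4$ for all $u\ge1/2$. Concavity and monotonicity in $\ell$ now give $\psi(\ell,a)\ge\min(\ell,2a)/8$ for $a\ge1/4$.

Put $m=\lceil L\rceil$ and $s=\sum_{j\le m}\ell_j$. Taking $a_j=L/(2m)+L\ell_j/(2s)$ for $j\le m$, and zero otherwise, gives $\Psi\ge\min(s,L)/8$. □

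**Lemma A4.** *For every finitely supported prior and every $\eta>0$,*
$$I(\theta;Y|X)-\eta I(\theta;X,Y)\le\sum_j\sup_{a\ge0}\{\psi(\ell_j,a)-\eta a\}.$$

*Proof.* First let $d=1$, and put $a=I(\theta;W)$ and $b=I(\theta;X)$. The variable $X$ is $W$ plus independent Gaussian noise of variance $1-e^{-\ell}$. The entropy power inequality states that $e^{2h(S+T)}\ge e^{2h(S)}+e^{2h(T)}$ for independent real $S,T$, where $h$ is differential entropy (Cover and Thomas (2006), Chapter 17). It gives $e^{2b}\ge e^{2a-\ell}+1-e^{-\ell}$, that is, $a-b\le\psi(\ell,a)$.

For general $d$, let $T_j=((X_i)_{i\ne j},(Y_i)_{i<j})$. By the chain rule, and because conditioning reduces entropy,
$$I(\theta;Y|X)=\sum_jI(\theta_j;Y_j|X_j,T_j),\qquad I(\theta;X,Y)\ge\sum_jI(\theta_j;X_j,Y_j|T_j).$$
Apply the scalar inequality conditionally on $T_j$. □

*Proof of Theorem 1.* **Upper bound.** Fix a finitely supported prior, and let $U=U(\theta)$ index a sub-model of smallest risk. Fix $\eta\in(0,1)$ and put
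$$D=\operatorname{diag}(D_j),\qquad D_j=\min\{1-\varepsilon,\ \lambda_j(1-\eta)/\eta\},\qquad \ell_j^\varepsilon=\log\{1+\lambda_j/(1-\varepsilon)\}.$$
Let $X^0$ and $X^1$ be independent observations of precisions $\varepsilon I$ and $D$. Since $\varepsilon I+D\preceq I$, we have $I(\theta;Y|X)\le I(\theta;Y|X^0,X^1)$.

Apply Lemma A4 conditionally on $X^0$, after rescaling and omitting the coordinates with $\lambda_j=0$. A coordinate with $D_j<1-\varepsilon$ contributes zero, because the slope of its $\psi$ at $a=0$ is $\lambda_j/(D_j+\lambda_j)=\eta$. Hence
$$I(\theta;Y|X)\le\eta I(\theta;X^1,Y|X^0)+\sum_j\sup_a\{\psi(\ell_j^\varepsilon,a)-\eta a\}.\tag{2}$$

Next, $I(\theta;X^1,Y|X^0)\le L+I(\theta;X^1,Y|X^0,U)$. The last term is at most the expected risk of predicting $(X^1,Y)$ from $X^0$ with the uniform prior on sub-model $U$. After rescaling, (2.1) shows that this risk is
$$R'=\tfrac12\log|I+P(D+\Gamma)/\varepsilon|+\tfrac12\min_{v=Pv}\{\|b-v\|^2_{D+\Gamma}+\varepsilon\|v\|^2\}.$$
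The inequalities $\varepsilon I+D\preceq I$ and $\eta(D+\Gamma)\preceq\Gamma$ imply
$$\eta R'\le R(\theta,q_U)+\eta(r/2)\log(1/\varepsilon).$$

Put $L'=L+(r/2)\log(1/\varepsilon)$. Substituting in (2) and minimizing over $\eta$ gives
$$I(\theta;Y|X)-\mathrm ER(\theta,q_U)\le\Psi(\ell^\varepsilon,L')\le\frac{L'}{(1-\varepsilon)L}\Psi(\ell,L).$$
The last step uses $\ell_j^\varepsilon\le\ell_j/(1-\varepsilon)$ and the concavity of $\psi$ in each argument. Lemma A2 proves the upper bound.

**Lower bound.** We may assume that $L$ is large. Multiply the maximizer in (1) by $1-L^{-1/3}$, and call the result $(a_j)$. Under the prior with independent $\theta_j\sim\mathcal N(0,e^{-\ell_j}(e^{2a_j}-1))$,
$$I(\theta;W)=L-L^{2/3},\qquad I(\theta;W)-I(\theta;X)=\sum_j\psi(\ell_j,a_j)\ge(1-L^{-1/3})\Psi.$$

Draw a list $\mathcal C$ of $K$ independent points from this prior, and choose $\theta$ uniformly from the list. Then $I(\theta;X|\mathcal C)\le I(\theta;X)$. Put $\imath=\log\{p(W|\theta)/p(W)\}$. Jensen's inequality over the other $K-1$ points gives
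$$I(\theta;W|\mathcal C)\ge I(\theta;W)-\mathrm E\log(1+e^{\imath-L}).$$

The variable $\imath-\mathrm E\imath$ is a quadratic form in standard normal variables with eigenvalues $\pm\rho_j/2$, where $\rho_j^2=1-e^{-2a_j}\le2a_j$. For $t^2\le1/2$,
$$\mathrm Ee^{t(\imath-\mathrm E\imath)}=\prod_j(1-t^2\rho_j^2)^{-1/2}\le e^{2t^2L}.$$
Using $\log(1+z)\le z^t/t$ with $t=L^{-1/3}/4$, we obtain
$$J_0(\ell)\ge(1-L^{-1/3})\Psi-4L^{1/3}\exp(-L^{1/3}/8).$$
If $\ell_1\ge1/L$, then $\Psi\ge1/(8L)$ by Lemma A3. Hence $J_0\ge(1-o(1))\Psi$ uniformly in this case.

If $\ell_1<1/L$, choose an integer $n$ with $1/L\le n\ell_1\le2/L$. For every $a\ge0$,
$$\psi(n\ell_j,a)\ge\tfrac12(1-e^{-n\ell_j})(1-e^{-2a})\ge(1-1/L)\,n\,\psi(\ell_j,a),$$
because $\psi(\ell_j,a)\le\ell_j(1-e^{-2a})/2$. The previous case and Lemma A1 give $\Delta_r\ge J_0(n\ell)/n\ge(1-o(1))\Psi(\ell,L)$.

The final assertion of the theorem follows on taking $\varepsilon=(r+1)/L$. □

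The following lemma adapts the $Q$-aggregation argument of Dai et al. (2014) and Bellec (2018) to a weighted loss.

**Lemma A5.** *Let $z=\vartheta+\xi$ with $\xi\sim\mathcal N(0,I)$, and let $\|A\|_{\rm op}^2\le\lambda$. Let $m_k=A(c_k+P_kz)$ for $k\le K$, with fixed vectors $c_k$ and orthogonal projections $P_k$. Some estimator $\hat m$ satisfies, for all $\vartheta$,*
$$\mathrm E\|\hat m-A\vartheta\|^2\le\min_k\mathrm E\|m_k-A\vartheta\|^2+25\lambda L.$$

*Proof.* Assume $\lambda>0$. Put $m_w=\sum w_km_k$ and $\hat m=m_{\hat w}$, where $\hat w$ minimizes over the simplex
$$C(w)=\|m_w-Az\|^2+2\sum_kw_k\operatorname{tr}(AP_kA^\top)+\tfrac12\sum_kw_k\|m_k-m_w\|^2.$$
Since $C(w)-\frac12\|m_w\|^2$ is affine, the value of $C$ at vertex $j$ is at least $C(\hat w)+\frac12\|\hat m-m_j\|^2$.

Fix $j$ and write $m_k-m_j=b+B\xi$, where $B=A(P_k-P_j)$ and $\|B\|_{\rm op}^2\le\lambda$. Rearranging gives $\|\hat m-A\vartheta\|^2-\|m_j-A\vartheta\|^2\le\max_kT_k$, with
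$$\begin{aligned}T_k&=2\langle A\xi,b+B\xi\rangle-2\operatorname{tr}(A^\top B)-\tfrac12\|b+B\xi\|^2\\&=\xi^\top Q\xi-\operatorname{tr}Q+\langle u,\xi\rangle-\tfrac12(\|b\|^2+\|B\|_F^2).\end{aligned}$$
Here $Q=A^\top B+B^\top A-B^\top B/2$ and $u=(2A-B)^\top b$. They satisfy $\|Q\|_{\rm op}\le5\lambda/2$, $\|Q\|_F^2\le25\lambda\|B\|_F^2/4$, and $\|u\|^2\le9\lambda\|b\|^2$.

For $s=1/(25\lambda)$ we have $s\|Q\|_{\rm op}\le1/4$. Gaussian integration then gives
$$\log\mathrm Ee^{sT_k}\le2s^2\|Q\|_F^2+s^2\|u\|^2-\tfrac s2(\|b\|^2+\|B\|_F^2)\le0.$$
Thus $\mathrm E\max_kT_k\le L/s$. □

*Proof of Theorem 2.* For $K$ above an absolute constant, the lower bound follows from Theorem 1 and Lemma A3. For the remaining $K$, $\Phi_1$ is at most a constant times $\min(1,\ell_1)$. A two-point prior on the first axis and Lemma A1(b) give $J_0\ge c'\min(1,\ell_1)$ with an absolute $c'>0$.

For the upper bound, put $m=\lceil L\rceil$. We may assume $\sum_{j\le m}\ell_j\le L$. Then $\ell_{m+1}\le\Phi_1/m\le1$, so $\lambda_{m+1}L\le2\Phi_1$.

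Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ keeps the first $m$ eigenvalues. Put $\Lambda_t=I+\Gamma_1+t\Gamma_2$, and let $z_t$ be an observation of precision $\Lambda_t$. Fix a finitely supported prior. The identity of Guo, Shamai, and Verdú (2005), applied conditionally on $z_0$, states that
$$\frac{\mathrm d}{\mathrm dt}I(\theta;z_t)=\tfrac12\mathrm E\|\theta-\mathrm E(\theta|z_t)\|_{\Gamma_2}^2.$$
Also, (2.1) for the full model gives $I(\theta;z_0)-I(\theta;X)\le\Phi_1/2$. Hence
$$I(\theta;Y|X)\le\frac{\Phi_1}2+\frac12\int_0^1\mathrm E\|\theta-\mathrm E(\theta|z_t)\|_{\Gamma_2}^2\,\mathrm dt.\tag{3}$$

For a sub-model $\mathcal M$, let the columns of $O$ be an orthonormal basis of its direction space, and put
$$F(\Lambda)=\tfrac12\log|O^\top\Lambda O|+\tfrac12\min_{v\in\mathcal M}\|\theta-v\|_\Lambda^2.$$
The function $F$ is nondecreasing in $\Lambda$, and (2.1) equals $F(I+\Gamma)-F(I)$. Let $\hat\theta_t$ be the least squares estimator in $\mathcal M$ based on $z_t$. Differentiating the two terms of $F(\Lambda_t)$ gives half the variance and half the squared bias of $\hat\theta_t$ in $\|\cdot\|_{\Gamma_2}$. Therefore
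$$R(\theta,q_{\mathcal M})\ge F(\Lambda_1)-F(\Lambda_0)=\frac12\int_0^1\mathrm E_\theta\|\hat\theta_t-\theta\|^2_{\Gamma_2}\,\mathrm dt.\tag{4}$$

Apply Lemma A5 to $z_t$ with $A=\Gamma_2^{1/2}\Lambda_t^{-1/2}$ and $\lambda=\lambda_{m+1}$. The posterior mean has no larger Bayes risk than the resulting estimator. Thus (3) and (4) give
$$I(\theta;Y|X)-\mathrm E\min_kR(\theta,q_k)\le\Phi_1/2+25\lambda_{m+1}L/2\le26\Phi_1.$$
Lemma A2 finishes the proof. □

We turn to arbitrary candidates. Put $G_n=(n/2)\log(\chi_n^2/n)$, where $\chi_n^2$ is a chi-squared variable with $n$ degrees of freedom. With $k=n/2$, the density of $G_n$ is
$$g_n(x)=g_n(0)\exp\{x-k(e^{x/k}-1)\}.$$
Stirling's bounds give $e^{-1/(6n)}\le\sqrt{\pi n}\,g_n(0)\le1$. The exponent is nonpositive, and it is at least $-x^2/n$ for $x\le0$. Consequently,
$$g_n\le n^{-1/2}\ \text{ everywhere},\qquad g_n\ge n^{-1/2}/6\ \text{ on }[-\sqrt n,0].\tag{5}$$

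The next lemma turns a block of coordinates into an approximate erasure channel. It uses the random labelling of Wyner's (1975) wiretap code. Codes also appear in the lower bounds of Feldman et al. (2026) for a different problem connected with sample amplification.

**Lemma A6.** *Consider $n$ coordinates and an alphabet of size $Q$. Put*
$$s=\tfrac12\sum_j\ell_j,\quad p=\Pr(G_n\le-s),\quad p'=\Pr(G_n\le0),\quad \epsilon=\frac{\log Q+2\log n+3}{\sqrt n}.$$
*There is a triple $(V,S,\theta)$, independent of the noise, with $S$ uniform on the alphabet and $\theta$ finitely supported given $V$, such that the following hold.*

*(a) There are an event of probability $p'$, determined by the noise, and a decoder based on $(V,W)$. Except with probability at most $\epsilon$, the decoder outputs $S$ on this event and an erasure symbol off it.*

*(b) There is an event $E$ of probability $1-p$, determined by the noise, such that*
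$$\Pr(E)\,\big\|\mathcal L(S,V,X|E)-\mathcal L(S)\otimes\mathcal L(V,X|E)\big\|_{\rm TV}\le\epsilon.$$

*Proof.* Put $\eta=n^{-1/2}$ and $t=ne^{-2s/n}$, and let $v$ be the volume of a ball of radius $\sqrt t$. Draw $T$ independent uniform points $\vartheta_i$ from a cube of volume $Tv/\eta$, and give them independent uniform labels $S_i$. Let $V$ be this labelled list. For an independent uniform index $i_*$, put $(\theta,S)=(\vartheta_{i_*},S_{i_*})$.

(a) The ellipsoid $\{u:\sum_je^{\ell_j}(u_j-W_j)^2\le n\}$ has volume $v$ and contains $\theta$ with probability $p'$. It contains another listed point with probability at most $\eta$. Output the label if the ellipsoid contains exactly one listed point, and an erasure otherwise.

(b) Put $\xi=X-\theta$, $G=(n/2)\log(\|\xi\|^2/n)$, and $E=\{\|\xi\|^2>t\}=\{G>-s\}$. Given $V$, $X$, and $E$, the posterior probabilities of $i_*$ are
$$w_i\propto e^{-\|X-\vartheta_i\|^2/2}\,1\{\|X-\vartheta_i\|^2>t\}.$$
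They do not depend on the labels.

Let $\kappa=\eta^2/Q$. For each symbol $a$, the sum $\sum_{w_i\le\kappa}w_i(1\{S_i=a\}-1/Q)$ has mean zero and variance at most $\kappa/Q$ over the labels. The remaining indices contribute at most their total posterior mass to the total variation distance. The left side in (b) is therefore at most
$$\tfrac12\sqrt{Q\kappa}+\Pr(E,\ w_{i_*}>\kappa).\tag{6}$$

Take $T$ so large that the ball with centre $X$ and radius $\|\xi\|$ lies in the cube with probability at least $1-\eta/2$. Condition on $(i_*,\theta,\xi)$ in this event and in $E$. The shell $\{u:t<\|X-u\|^2\le\|\xi\|^2\}$ has volume $v(e^{G+s}-1)$. The number $N_0$ of other listed points in it is binomial with $T-1$ trials, and $w_{i_*}\le1/(1+N_0)$. Since $\mathrm E\{1+\mathrm{Bin}(T-1,\rho)\}^{-1}\le1/(T\rho)$,
$$\mathrm E(w_{i_*}|i_*,\theta,\xi)\le\{\eta(e^{G+s}-1)\}^{-1}.$$

Put $\gamma=\log(1+Qn^2)$. If $G+s>\gamma$, Markov's inequality bounds the conditional probability of $w_{i_*}>\kappa$ by $\eta$. By (5), $\Pr(0<G+s\le\gamma)\le\gamma\eta$. Hence (6) is at most $(2+\gamma)\eta\le\epsilon$. □

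We link the blocks by a secret sharing scheme in which the size of share $b$ does not depend on the number of shares. The existence of such schemes for all monotone access structures is due to Komargodski, Naor, and Yogev (2018).

**Lemma A7.** *Partition the coordinates into blocks $b=1,\dots,B$ of sizes $n_b$. Put*
$$c_b=\frac1{2\sqrt{n_b}}\sum_{j\in\text{block }b}\ell_j,\qquad \epsilon=\sum_b\frac{2^{b-1}L+2\log n_b+3}{\sqrt{n_b}}.$$
*If $\epsilon\le1/2$, then, with $h_2$ the binary entropy function,*
$$J\ge L\Big[1-\exp\Big\{-\frac1{72}\sum_b\min(c_b,1)^2\Big\}\Big]-2\epsilon L-2h_2(\epsilon).$$

*Proof.* Apply Lemma A6 independently in each block, with $Q=K^{2^{b-1}}$. Identify the label $S_b$ with a family $(r_z)$ of independent uniform elements of $\mathbb Z_K$, indexed by $z\in\{0,1\}^{b-1}$. By (5), $p_b'-p_b\ge\min(c_b,1)/6$.

Let $\mu$ and $\mu'$ be the product Bernoulli laws with means $(p_b)$ and $(p_b')$. The set $\mathcal A=\{z:\mu'(z)>\mu(z)\}$ is increasing in the coordinatewise order. The Hellinger affinity in coordinate $b$ is at most $\{1-(p_b'-p_b)^2\}^{1/2}$. Total variation is at least one minus affinity, so
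$$\mu'(\mathcal A)-\mu(\mathcal A)\ge1-\exp\Big\{-\frac1{72}\sum_b\min(c_b,1)^2\Big\}.\tag{7}$$

Let $U$ be an independent uniform element of $\mathbb Z_K$. Form the table
$$\sigma_z=U+\sum_{b:\,z_b=1}r_{(z_1,\dots,z_{b-1})},\qquad z\in\mathcal A.$$
Fix $a\in\{0,1\}^B$, and suppose that the table and the shares $(S_b:a_b=1)$ are known. If $a\in\mathcal A$, they determine $U$ through $\sigma_a$.

If $a\notin\mathcal A$, they are independent of $U$. To see this, add $u\in\mathbb Z_K$ to $U$. Subtract $u$ from each $r_{(z_1,\dots,z_{b-1})}$ for which $a_b=0$ and $z_i\le a_i$ for all $i<b$. The known shares are unchanged. Since $\mathcal A$ is increasing, each $z\in\mathcal A$ has a first index with $z_b>a_b$. The term at that index is the only $r$ in $\sigma_z$ that changes, so the table is unchanged as well. This measure-preserving map shows that $U$ is conditionally uniform.

We also use a continuity bound. If two joint laws of $U$ and an observation are within $\epsilon\le1/2$ in total variation, their conditional entropies of $U$ differ by at most $\epsilon L+h_2(\epsilon)$. Indeed, write each law as a mixture with a common component of weight $1-\epsilon$ and conditional entropy $H_0$. Both conditional entropies lie between $(1-\epsilon)H_0$ and $(1-\epsilon)H_0+\epsilon L+h_2(\epsilon)$.

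Let $V$ consist of the table and all the labelled lists. By Lemma A6(a), except with probability $\epsilon$, the decoders reveal a set of shares that has law $\mu'$ and is independent of $U$ and the shares. Hence
$$H(U|V,W)\le L\{1-\mu'(\mathcal A)\}+\epsilon L+h_2(\epsilon).$$

To bound $H(U|V,X)$ from below, also reveal which events $E_b$ occur, and reveal $S_b$ whenever $E_b$ fails. On each $E_b$, replace the law of block $b$ by the product law in Lemma A6(b). This changes the joint law by at most $\epsilon$. Under the new law, all observations are a randomized function of the table and an independently chosen set of shares with law $\mu$. Hence
$$H(U|V,X)\ge L\{1-\mu(\mathcal A)\}-\epsilon L-h_2(\epsilon).$$
Subtract the two bounds and use (7) and Lemma A1(c). □

*Proof of Theorem 4.* Put $m=\lceil L^2\rceil$.

**Upper bound.** Split $Y=(Y^{(1)},Y^{(2)})$ after coordinate $m$. Predict $Y^{(1)}$ with the uniform prior on $\mathbb R^d$, at risk $\frac12\sum_{j\le m}\ell_j$. By the chain rule, the conditional density $q_k(y^{(2)}|x,y^{(1)})$ has risk at most $R(\theta,q_k)$.

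Combine these conditional densities by Theorem 3, treating $(X,Y^{(1)})$ as the current data and taking $\pi$ uniform. The kernel computes the maximum likelihood estimate from $(X,Y^{(1)})$. It then draws complete data from their conditional law given that $W$ equals this estimate. By sufficiency, this law is free of $\theta$.

The density ratio of $\mathsf P_\theta$ and $\mathsf P^*_\theta$ is that of two Gaussian laws with mean $\theta$. Their variances agree for $j\le m$ and have ratio $e^{-\ell_j}$ for $j>m$. Their Hellinger affinity is
$$\prod_{j>m}\cosh(\ell_j/2)^{-1/2}\ge1-\sum_{j>m}\ell_j^2/16.$$
For densities $p$ and $p^*$, we have $(p^*-p)_+^2/p^*\le4(\sqrt{p^*}-\sqrt p)^2$. Therefore $\chi_\theta^2\le\tau^2$, where $\tau^2=\frac12\sum_{j>m}\ell_j^2$.

If $0<\tau\le1/2$, take $\alpha=\tau$ and let $n\to\infty$. The bound on the excess risk tends to at most $\tau(L+4)\le7\tau L$. If $\tau>1/2$, equal weights give the same bound. If $\tau=0$, the law of $Y^{(2)}$ is known. Together with $\Delta_{\rm all}\le L$, this gives $\Delta_{\rm all}\le5\Phi_2$.

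**Lower bound.** Let $C_0$ be a positive integer. Put $j_0=0$ and $j_b=C_0m16^b$ for $b\ge1$. Use the blocks $(j_{b-1},j_b]$, appending zeros to complete the last one. Then $n_b\ge C_0m16^{b-1}$ and $n_{b+1}\le16n_b$. Hence $\epsilon$ in Lemma A7 tends to zero as $C_0\to\infty$, uniformly in $K$ and $B$.

Fix $C_0$ large enough. Since $1-e^{-1/72}\ge1/73$ and $L\ge\log2$, Lemma A7 gives $J\ge L/100$ whenever $\|c\|^2=\sum_bc_b^2=1$. The vector $c$ is linear in $\ell$, so Lemma A1(b) gives, for every $\ell$,
$$J\ge\frac L{200}\min(1,\|c\|).\tag{8}$$

Each $\ell_j$ in block $b+1$ is at most the mean $2c_b/\sqrt{n_b}$ of block $b$. Thus
$$\sum_{j>j_1}\ell_j^2\le64\|c\|^2.\tag{9}$$
Put $s=\sum_{j\le j_1}\ell_j=8\sqrt{C_0m}\,c_1$. Then $\sum_{m<j\le j_1}\ell_j^2\le s^2/m$. Since $L\le\sqrt m\le2L$,
$$\sum_{j\le m}\ell_j+L\Big(\sum_{j>m}\ell_j^2\Big)^{1/2}\le2s+8L\|c\|\le40\sqrt{C_0}\,L\|c\|.$$
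With (8), this gives $J\ge\Phi_2/(8000\sqrt{C_0})$. The candidates in Lemma A1(a) are Bayesian with finitely supported priors, as required. □

*Proof of Corollary 1.* The sequence $(\lambda_j)$ is bounded, so $\ell_j\asymp\lambda_j$. Prediction from the full model bounds both prices by $\frac12\sum\ell_j$. This bound and Theorem 2 give (i) and (ii).

If $\sum\ell_j^2<\infty$, then $\sum_{j\le m}\ell_j=o(\sqrt m)$, and Theorem 4 gives $\Delta^\infty_{\rm all}=o(L)$.

Otherwise, (9) shows that $\sum_b\min(c_b,1)^2=\infty$ for every $C_0$. In Lemma A7, let $B\to\infty$ and then $C_0\to\infty$. This gives $\Delta_{\rm all}^\infty\ge L$, and equal weights give the reverse inequality. □
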